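# A Griffiths phase in linear in-context learning with unequal task frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double descent of linear in-context learning has been described as an isolated Landau critical point, on the assumption that all pretraining tasks are equally frequent. We remove this assumption for reduced linear attention with $d^2$ parameters, Gaussian data, noisy labels and a pool of $\kappa d$ Gaussian tasks. We first prove an equation of state for general task frequencies, at positive ridge and at finite or infinite context length. We then take infinite context and a smooth, strictly decreasing frequency profile. If $\kappa\le1$, or if the leading tasks are frequent enough, the critical point opens into a phase: the ridgeless test error diverges on a whole interval of sample sizes. In this phase the error equals an explicit multiple of $\log d$ plus a random term that does not self-average. We find the limit law of that term, which has infinite mean. The cause is the set of rare tasks that occur close to $d$ times. We prove that the tasks contribute independently even when their vectors are linearly dependent. For $\kappa>1$ the phase ends at a threshold where the Landau singularities acquire logarithmic factors. For Zipf frequencies with exponent $a>1$, this threshold lies at order $d^{1+a}$ samples, far beyond the number of parameters.

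## I. Introduction

A model that learns in context is pretrained on many prompts, each generated by some task, and must then solve a new task from its prompt alone [1,2]. For linear attention and linear tasks in dimension $d$, pretraining is a least-squares problem with about $d^2$ parameters [3,4]. With $n$ pretraining contexts, one expects a singularity where $\tau=n/d^2$ equals one.

Lu *et al.* [4] computed the learning curves of this model by a partly heuristic cavity argument and found the singularity at $\tau=1$. Kim, Choi, Jeon and Han [5] turned the cavity equation into a Landau theory. In their account the order parameter measures the flat directions of the loss, the ridge is its conjugate field, and the error diverges because the potential loses its curvature. At infinite context and task diversity $\kappa<1$, they found that the transition moves to the line $\tau=\kappa$. Critical descriptions of double descent in other models are given in [6,7].

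Both [4] and [5] draw tasks uniformly from the pool. Natural data are skewed, and Chan *et al.* [8] showed that Zipfian statistics affect whether in-context learning emerges. In ordinary regression, heterogeneous data are known to produce several peaks [9,10], and finite block patterns produce power-law spectral singularities [11]. The physics of disorder suggests a stronger effect. Fluctuations of the local critical temperature can destabilize a critical point [12], and rare regions can make an entire phase singular [13,14]. This raises the question: *does the Landau critical point of in-context learning survive disorder in the task frequencies, and what replaces it when it does not?*

We answer this question at infinite context. Each task has its own temperature, its number of contexts divided by $d$, and is critical when that ratio is one. With unequal frequencies, different tasks reach this value at different sample sizes. As long as flat directions remain, the other tasks cannot damp the fluctuations of a critical task. Our main result, Theorem 4, states that throughout the resulting interval of sample sizes the ridgeless test error satisfies

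$$
\mathcal E=\sigma^2+\rho_0+\frac{\sigma^2}{\rho_0}\bigl(2\eta\log d+c_\nu+\mathcal L_\eta\bigr)+o(1)\tag{1.1}
$$

in distribution. Here $\sigma^2$ is the label noise, $\rho_0$ the density of flat directions, $\eta$ the density of critical tasks, and $c_\nu$ an explicit constant. The law of the random variable $\mathcal L_\eta$ depends only on $\eta$. By analogy with disordered magnets, we call this interval a Griffiths phase. The Landau potential keeps a positive curvature throughout it, so the divergence has a different origin from the one in [5].

No deterministic equivalent can give (1.1), because individual eigenvalues of order $d^{-2}$ contribute at order one. The main step is a decoupling theorem at exactly zero ridge. It holds even when there are more tasks than dimensions, so that the tasks cannot be fitted separately.

Section II defines the model. Section III derives the equation of state. Section IV gives the phase diagram and its singularities. Section V treats zero ridge, and also finds the finite-size law on the line $\tau=\kappa$ of [5]. Section VI discusses the results and their limits. The longer proofs are in the appendices.

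## II. Formulation of linear in-context learning with unequal frequencies

The pool consists of $k=\lfloor\kappa d\rfloor$ independent vectors $w_p\sim\mathcal N(0,I_d)$. A context for a task $w$ contains $\ell+1$ independent pairs

$$
x_m\sim\mathcal N(0,I_d/d),\qquad y_m=w\cdot x_m+\sigma\epsilon_m,\qquad \epsilon_m\sim\mathcal N(0,1),
$$

with $\sigma>0$. The last label is predicted by

$$
\hat y=x_{\ell+1}^\top\Gamma v,\qquad v=\frac d\ell\sum_{m=1}^{\ell}y_mx_m,\qquad \Gamma\in\mathbb R^{d\times d}.\tag{2.1}
$$

This is the model of [4,5] without the $d$ parameters that multiply the mean squared label. The same reduction is made in [3]. *Finite context* means $\ell/d\to\alpha\in(0,\infty)$, and we put $\gamma=(1+\sigma^2)/\alpha$. *Infinite context* means $v=w$ and $\gamma=0$.

Let $x^\mu,y^\mu,v^\mu$ be the query, its label and the summary of the $\mu$th training context. Let $T$ be the $n\times d^2$ matrix with rows $d^{-1/2}v^\mu\otimes x^\mu$, and put $\theta=\sqrt d\,\mathrm{vec}\,\Gamma$. Pretraining minimizes

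$$
|y-T\theta|^2+h|\theta|^2 .
$$

Here $h=\tau\lambda$ is the field of [5], with $\lambda$ their ridge parameter. At $h=0$ we take the minimum-norm solution $T^+y$, which is the endpoint of gradient flow from the origin.

With the relaxation matrix $R=h+T^\top T$, define for $h>0$

$$
\rho_d(h)=\frac h{d^2}\operatorname{Tr}R^{-1},\qquad \chi_d(h)=\rho_d'(h)=\frac1{d^2}\operatorname{Tr}(T^\top TR^{-2}).\tag{2.2}
$$

As $h\to0$, the first quantity tends to the fraction of flat directions. The second is its susceptibility.

The test error $\mathcal E$ is the mean squared error on a fresh context with a fresh task $w\sim\mathcal N(0,I_d)$. We do not average it over the training set. At infinite context,

$$
\mathcal E=\sigma^2+d^{-1}\|\Gamma-I\|_F^2.\tag{2.3}
$$

At any context length $\mathbb E\,vv^\top\succeq I$. The average of $\mathcal E$ over the noise in the training query labels is therefore at least $\sigma^2(1+\chi_d)$.

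Task $p$ is used in $n_p$ contexts, and the counts are independent of the Gaussian variables. We call $n_p/d$ the *load* of the task, and write $X_p$ for the $n_p\times d$ matrix of its queries. We assume that

$$
\nu_d=\frac1d\sum_p\delta_{n_p/d}\longrightarrow\nu\tag{2.4}
$$

weakly in probability, where $\nu$ is a measure of mass $\kappa$ on $[0,\infty)$. At infinite context one task supplies only $r_p=\min(n_p,d)$ independent constraints. We therefore split the sample complexity into an effective part and a redundant part:

$$
\tau_e=\int\min(t,1)\,d\nu(t),\qquad u=\int(t-1)_+\,d\nu(t),\qquad \rho_0=1-\tau_e .
$$

The uniform pool of [4,5] has $\nu=\kappa\delta_{\tau/\kappa}$.

## III. Cavity scheme for whole tasks

Contexts with the same task share a vector, so we remove a whole task at a time. Its contribution is governed by the Marchenko–Pastur law [15]. If $n_p/d\to t$, then for $z>0$

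$$
\frac zd\operatorname{Tr}(X_pX_p^\top+z)^{-1}\to(t-1)_++\varphi_t(z),\qquad
\varphi_t(z)=\frac{\sqrt{(t-1+z)^2+4z}-|t-1|-z}{2}.\tag{3.1}
$$

The function $\varphi_t$ is concave and increases from $0$ to $\min(t,1)$. Put

$$
\psi(z)=\int\varphi_t(z)\,d\nu(t).
$$

**Theorem 1 (equation of state).** *Assume (2.4). At finite context assume also that $n/d^2\to\tau=\int t\,d\nu<\infty$. For each $h>0$ the equation*

$$
\frac h\omega=F(\omega):=1-\tau_e+\frac{\omega\,\psi(\omega+\gamma)-\gamma u}{\omega+\gamma}\tag{3.2}
$$

*has a unique solution $\omega>0$, where $\gamma u$ is read as zero if $\gamma=0$. In probability,*

$$
\rho_d(h)\to\rho(h)=h/\omega,\qquad \chi_d(h)\to\chi(h)=\rho'(h).
$$

*At infinite context, $\mathcal E\to\sigma^2+\rho+(\sigma^2-h)\chi$ in probability.*

The proof is in Appendix A.

To compare with [4,5], take $\nu=\kappa\delta_{\tau/\kappa}$ and set $\xi=h/(\tau-1+\rho)$ and $I=\rho/\xi$. Then (3.2) becomes

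$$
\frac1I=\gamma+\xi+\frac1{1+I/\kappa}.
$$

This says that $I=I_\kappa(\gamma+\xi)$ in the notation of [5], which is their self-consistency equation. We work with the stiffness $\omega$ because at infinite context $\xi$ vanishes with $h$ whenever $u>0$.

## IV. Landau theory with frequency disorder

### A. Phase diagram

A *frequency profile* is a $C^2$ function $f:(0,\kappa]\to(0,\infty)$ with $f'<0$. It may be unbounded at the origin. Each context draws its task independently, with

$$
\mathbb P(\text{task }p)=\pi_p\propto f(p/d),\qquad n=\Bigl\lfloor s\,d\sum_pf(p/d)\Bigr\rfloor .\tag{4.1}
$$

The control parameter $s>0$ is proportional to the number of samples. It equals $\tau$ when $\int_0^\kappa f=1$. By binomial concentration, (2.4) holds with $\nu$ the image of Lebesgue measure on $(0,\kappa]$ under $sf$. Thus

$$
\tau_e(s)=\int_0^\kappa\min(sf(x),1)\,dx .
$$

For $\kappa>1$, let $s_c$ be the unique solution of $\tau_e(s_c)=1$. It satisfies $s_c<1/f(\kappa)$.

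When $1/f(0^+)<s<1/f(\kappa)$, there is one point $x_0$ with $sf(x_0)=1$. The density of $\nu$ at unit load is then

$$
\eta=\frac1{s|f'(x_0)|}.
$$

Outside the closure of that range we put $\eta=0$. The Griffiths phase is the interval on which critical tasks coexist with flat directions:

$$
\mathcal G=\begin{cases}\bigl(1/f(0^+),\,1/f(\kappa)\bigr),&\kappa\le1,\\[2pt] \bigl(1/f(0^+),\,s_c\bigr),&\kappa>1.\end{cases}\tag{4.2}
$$

For $\kappa\le1$ it is nonempty however weak the disorder is. For $\kappa>1$ it is nonempty exactly when $f$ is unbounded or $f(0^+)>\int_0^\kappa f$. For bounded profiles, this says that the leading tasks have probability above $1/d$.

For Zipf's law $f(x)=x^{-a}$ with $a>0$, the phase begins at $s=0$. We have $x_0=s^{1/a}$, $\eta=x_0/a$ and, for $a\ne1$,

$$
\tau_e=\frac{ax_0-\kappa^{1-a}x_0^a}{a-1}.
$$

If $\kappa>1$, the phase ends at $n_c\sim s_c\,d^2\log d$ for $a=1$, and at

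$$
n_c\sim s_c\,\zeta(a)\,d^{1+a}\qquad(a>1).\tag{4.3}
$$

For example, $a=2$ gives $n_c\sim\frac{\pi^2}6\bigl(\kappa-\sqrt{\kappa^2-\kappa}\bigr)^2d^3$.

### B. Singularities

Following [5], we integrate the equation of state. At infinite context, (3.2) is the stationarity condition of

$$
V(\omega)=\frac{1-\tau_e}2\,\omega^2+\int_0^\omega z\psi(z)\,dz-h\omega ,
\qquad\text{and}\qquad \chi=\frac{\psi'(\omega)}{V''(\omega)}.\tag{4.4}
$$

The susceptibility can diverge through the curvature, as in [5], or through the numerator. Critical tasks act through the numerator.

**Theorem 2 (singularities).** *Let the tasks follow a frequency profile. Whenever $\tau_e>1$, define $\omega_0$ by $\psi(\omega_0)=\tau_e-1$.*

*(a) At infinite context, for every $s\in\mathcal G$, as $h\to0$,*

$$
\chi=\frac\eta{\rho_0}\log\frac1h+O(1),\qquad V''(\omega)\to\rho_0>0 .
$$

*(b) At infinite context, suppose that $\kappa>1$ and $\mathcal G\neq\emptyset$, and let $\eta_c=\eta(s_c)$. Then*

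$$
\rho\sim\sqrt{\tfrac12\eta_c\,h\log(1/h)}\qquad(s=s_c,\ h\to0),
$$

$$
\chi(0^+)=\frac1{\omega_0}\sim\frac{\eta_c}{\tau_e-1}\log\frac1{\tau_e-1}\qquad(s\downarrow s_c).
$$

*(c) At finite context, suppose that $\int_0^\kappa f=1$, so that $s=\tau$. If $\tau\in\mathcal G$ and $\tau\neq1$, then*

$$
\chi(0^+)\sim\frac{\min(u,\rho_0)}{\gamma\,|\tau-1|}\qquad(\gamma\to0).
$$

*If instead $\kappa>1$ and $\tau>s_c$, then $\chi(0^+)\to1/\omega_0$ as $\gamma\to0$.*

*Proof.* With $y=t-1+z$,

$$
\varphi_t'(z)=\frac12\Bigl(\frac{2+y}{\sqrt{y^2+4z}}-1\Bigr)=\frac1{\sqrt{y^2+4z}}+O(1).
$$

Near $t=1$ the density of $\nu$ is $\eta+O(|t-1|)$. Integration gives

$$
\psi'(z)=\eta\log(1/z)+O(1),\qquad \psi(z)=\eta z\log(1/z)+O(z),\tag{4.5}
$$

locally uniformly for $1/f(0^+)<s<1/f(\kappa)$.

In (a), $h=\omega(\rho_0+\psi(\omega))$ gives $\omega\sim h/\rho_0$. The claim follows from (4.4) and (4.5).

In (b), at $s_c$ we have $\rho=\psi(\omega)$ and $h=\omega\psi(\omega)$. Hence $\log\omega\sim\frac12\log h$ and $\rho^2=h\psi(\omega)/\omega\sim\eta_ch\log(1/\omega)$. For $s>s_c$ we have $\omega\to\omega_0$ and $V''\to\omega_0\psi'(\omega_0)$ as $h\to0$, so $\chi\to1/\omega_0$. Inverting (4.5) gives the stated behavior of $\omega_0$.

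In (c), use $\chi=F'/(F+\omega F')$, $F(0)=1-\tau$ and $\tau-1=u-\rho_0$. If $\tau<1$, then $\omega\to0$ with $h$, and

$$
\chi(0^+)=\frac{u+\psi(\gamma)}{\gamma(1-\tau)}.
$$

If $\tau>1$, then $\chi(0^+)=1/\omega_\gamma$, where $\omega_\gamma$ is the zero of $F$. It satisfies

$$
\omega_\gamma\bigl(\rho_0+\psi(\omega_\gamma+\gamma)\bigr)=(\tau-1)\gamma .
$$

For $\rho_0>0$ this gives $\omega_\gamma\sim(\tau-1)\gamma/\rho_0$. For $\rho_0<0$ it forces $\omega_\gamma+\gamma>\omega_0$, and then $\omega_\gamma\to\omega_0$. ∎

By (4.5), the cubic Landau term is replaced by $\frac\eta3\omega^3\log(1/\omega)$. Part (c) shows that the threshold $s_c$ also matters at finite context. In the setting of (b) with a normalized profile, we have $s_c>1$. For $1<\tau<s_c$ the samples outnumber the parameters and the tasks span the input space. Even so, the ridgeless susceptibility grows in proportion to the context length.

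## V. The Griffiths phase at zero ridge

Theorem 2 takes $d\to\infty$ before $h\to0$. In this section the context is infinite and $h=0$ at finite $d$.

### A. Decoupling of the tasks

Let $\epsilon_p\in\mathbb R^{n_p}$ collect the query label noises of task $p$. If that task were fitted alone, the noise in its estimate would be $\sigma X_p^+\epsilon_p$. Write $Q_m$ for a chi-square variable with $m$ degrees of freedom, with different occurrences independent. The inverse Wishart identity [16, Theorem 3.2.12] gives, conditionally on the counts,

$$
Y:=\frac1{d^2}\sum_p|X_p^+\epsilon_p|^2\ \overset{\rm law}=\ \sum_p\frac{Q_{r_p}/d}{Q_{|n_p-d|+1}}.\tag{5.1}
$$

**Theorem 3 (decoupling).** *Fix $\kappa,\delta>0$. At infinite context and zero ridge, uniformly over all counts with $\bar\rho:=1-d^{-2}\sum_pr_p\ge\delta$,*

$$
\mathcal E=\sigma^2+\bar\rho+\frac{\sigma^2}{\bar\rho}\,Y+O_{\mathbb P}\Bigl(\frac{1+Y}{\sqrt d}\Bigr).\tag{5.2}
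$$

The whole interaction between tasks is contained in the factor $1/\bar\rho$. Any number of the counts may equal $d$ or be close to it. The proof is in Appendix C, and rests on a transversality estimate proved in Appendix B.

### B. Law of the test error

Let $N_j$, $j\in\mathbb Z$, be independent Poisson variables of mean $\eta$. In the limit, $N_j$ counts the tasks that occur exactly $d+j$ times. Define

$$
\mathcal L_\eta=\lim_{J\to\infty}\Bigl[\sum_{|j|\le J}\sum_{i=1}^{N_j}\frac1{Q_{|j|+1}}-2\eta\log J\Bigr],\tag{5.3}
$$

$$
c_\nu=\lim_{\varepsilon\to0}\Bigl[\int_{|t-1|>\varepsilon}\frac{\min(t,1)}{|t-1|}\,d\nu(t)+2\eta\log\varepsilon\Bigr].\tag{5.4}
$$

For $|j|\ge4$, the $j$th inner sum in (5.3) has mean $\eta/(|j|-1)$ and variance $\eta/[(|j|-1)(|j|-3)]$. The limit therefore exists almost surely. Since $1/Q_1$ is stable of index $1/2$, the term $j=0$ has the law of $N_0^2/Q_1$. The remainder has a finite moment of order $3/4$. Hence

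$$
\mathbb P(\mathcal L_\eta>x)\sim\eta\sqrt{2/(\pi x)}\qquad(x\to\infty).\tag{5.5}
$$

**Theorem 4 (ridgeless learning curve).** *Let the tasks follow a frequency profile, at infinite context and zero ridge.*

*(a) If $\tau_e>1$, then $\mathcal E\to\sigma^2(1+1/\omega_0)$ in probability.*

*(b) If $\tau_e<1$ and $s\notin[1/f(0^+),1/f(\kappa)]$, then $\mathcal E\to\sigma^2+\rho_0+\sigma^2c_\nu/\rho_0$ in probability.*

*(c) If $s\in\mathcal G$, then in distribution*

$$
\mathcal E-\frac{2\sigma^2\eta}{\rho_0}\log d\ \longrightarrow\ \sigma^2+\rho_0+\frac{\sigma^2}{\rho_0}\,(c_\nu+\mathcal L_\eta).
$$

*(d) Let $s\in\mathcal G$ and fix $j\ge1$. The $j$th smallest nonzero eigenvalue of $T^\top T$ is $\rho_0+o_{\mathbb P}(1)$ times the $j$th smallest nonzero eigenvalue of $\bigoplus_pX_p^\top X_p$.*

The proof is in Appendix D. The logarithm is a harmonic sum over tasks at distance $|j|$ from their own threshold. The random term comes from tasks at bounded distance, and (d) shows that the slowest relaxation rates are those of single tasks.

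### C. The uniform pool

Equal probabilities still give counts that fluctuate by $\sqrt d$. This sampling disorder controls the line $\tau=\kappa$ found in [5].

**Corollary 5.** *Let $\kappa<1$, draw tasks uniformly, and let $n/k=d+x\sqrt d+o(\sqrt d)$ with $x\in\mathbb R$ fixed. At infinite context and zero ridge, in distribution,*

$$
\frac{\mathcal E}d\longrightarrow\frac{\sigma^2\kappa^2e^{-x^2}}{2\pi(1-\kappa)}\cdot\frac1{Q_1}.
$$

*Proof.* Theorem 3 applies with $\bar\rho\to1-\kappa$. By the local limit theorem, $\mathbb P(n_1=d)$ and $\mathbb P(n_2=d\mid n_1=d)$ are both asymptotic to $e^{-x^2/2}/\sqrt{2\pi d}$. Chebyshev's inequality then shows that the number $N$ of tasks with $n_p=d$ satisfies $N/\sqrt d\to\kappa e^{-x^2/2}/\sqrt{2\pi}$ in probability. By stability, their contribution to $Y$ has the law of $N^2/Q_1$, up to a factor $1+o_{\mathbb P}(1)$.

For each $j$, the expected number of tasks with $n_p=d+j$ is $O(\sqrt d)$. Those with $|j|\ge2$ contribute $O(\sqrt d\log d)$ in expectation. Those with $|j|=1$ contribute $O_{\mathbb P}(d^{2/3})$, because $\mathbb EQ_2^{-3/4}<\infty$. ∎

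This peak has height $d$ and width $d^{-1/2}$ in $\tau$. Isotropic Gaussian regression with $d^2$ parameters has a peak of height $d^2$ and width $d^{-2}$, by the identity used in (5.1).

## VI. Summary and discussion

For a uniform pool with $\kappa>1$, interpolation fails at the same sample size at which the flat directions disappear. At infinite context, sufficiently unequal frequencies separate these two events, and every sample size between them is singular. For $\kappa\le1$, every profile produces a singular interval. Inside it the Landau curvature is positive, and the critical fluctuations belong to individual tasks. The error grows as $\log d$ and retains order-one fluctuations from one training set to another.

The results have three limitations. First, they use Gaussian tasks and queries. Second, the zero-ridge theorems concern exactly infinite context. Theorem 2 shows that the limits $\gamma\to0$ and $h\to0$ give different singularities when taken in different orders. Third, we have not determined the zero-ridge error at finite $d$ when $\tau_e=1$, where the transversality estimate degenerates. That case includes $s=s_c$ and the point $(\kappa,\tau)=(1,1)$ of [5].

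## Appendix A: Derivation of the equation of state

In the appendices, $c$ and $C$ are positive constants independent of $d$, and "w.h.p." means with probability tending to one. In Appendices A–C we condition on the counts.

For a symmetric matrix $G$ on $\mathbb R^d\otimes\mathbb R^d$, put

$$
\bar g=d^{-2}\operatorname{Tr}G,\qquad N(G)=d^{-1}\operatorname{Tr}_1G-\bar gI,
$$

where $\operatorname{Tr}_1$ is the partial trace over the first factor.

**Lemma A1.** *Let $Z$ have rows $v_i\otimes x_i$. Suppose that the joint law of the pairs is unchanged by $(v_i,x_i)\mapsto(Uv_i,Ox_i)$ for all orthogonal $U,O$. For deterministic $G$ with $\|G\|\le1$,*

$$
\mathbb E\|ZGZ^\top-\bar gZZ^\top\|_F^2\le C\,\mathbb E\Bigl[\frac{1+\|N(G)\|_F^2}{d^2}\Bigl(\sum_i|v_i|^2|x_i|^2\Bigr)^2+\frac1d\sum_{i,j}|v_i|^2|v_j|^2(x_i\cdot x_j)^2\Bigr].
$$

*Proof.* We may rotate the pairs by independent Haar matrices $U$ and $O$. Under conjugation by $O(d)$, the traceless matrices split into two irreducible representations, each of dimension at least $d(d-1)/2$. By Schur's lemma, the traceless part of $Uvv'^\top U^\top$ has second-moment operator at most $C|v|^2|v'|^2d^{-2}$ times the identity.

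Decompose orthogonally

$$
G=\bar gI+N'\otimes I+I\otimes N(G)+G^\circ,
$$

where $N'$ is traceless and both partial traces of $G^\circ$ vanish. Then $\|N'\|_F^2\le d$ and $\|G^\circ\|_F^2\le d^2$. Write $m_{ij}=|v_i|^2|v_j|^2|x_i|^2|x_j|^2$. The contributions of the last three terms to the $(i,j)$ entry have second moments, over $U$ and $O$, at most

$$
\frac Cd|v_i|^2|v_j|^2(x_i\cdot x_j)^2,\qquad \frac{C\|N(G)\|_F^2}{d^2}\,m_{ij},\qquad \frac{C\|G^\circ\|_F^2}{d^4}\,m_{ij},
$$

respectively. Sum over $i$ and $j$. ∎

**Lemma A2.** *Let $T$ have $m$ rows $v_i\otimes x_i$, where the $x_i$ are independent isotropic Gaussians, independent of the $v_i$. Let $G$ be $h(h+T^\top T)^{-1}$ with $h>0$, or the projector onto $\ker T$. Then $\mathbb E\|N(G)\|_F^2\le m/d^2$.*

*Proof.* Condition on the $v_i$. The mean of $N(G)$ is traceless and commutes with every orthogonal matrix, so it is zero. Deleting a row increases $G$ by a positive semidefinite matrix of rank at most one and trace at most one. The partial trace of that matrix has Frobenius norm at most one. Hence $N(G)$ changes by at most $1/d$, and the Efron–Stein inequality gives the claim. ∎

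**Proof of Theorem 1.** By (3.1), $1-F(\omega)$ is the integral against $\nu$ of the limit of

$$
d^{-1}\operatorname{Tr}\bigl[(XX^\top+\gamma)(XX^\top+\gamma+\omega)^{-1}\bigr],\tag{A1}
$$

where $X$ is a query matrix of load $t$. Thus $F$ is smooth, nondecreasing, and tends to $1$ at infinity. It follows that (3.2) has a unique solution, which is smooth in $h$. Moreover $\rho\mapsto\rho-F(h/\rho)$ has slope at least one. An error in the equation therefore bounds the error in $\rho$.

*Bounded loads.* Suppose first that $n_p\le Ld$ for all $p$. Let $Z_p$ be the block of $T$ belonging to task $p$, and let $G_p$ be $hR^{-1}$ with that block deleted. By the rank inequality, $d^{-2}\operatorname{Tr}G_p$ differs from $\rho_d$ by at most $L/d$. With $\phi(x)=x/(h+x)$, the Woodbury identity gives

$$
1-\rho_d=d^{-2}\sum_p\operatorname{Tr}(Z_pR^{-1}Z_p^\top)=d^{-2}\sum_p\operatorname{Tr}\phi(Z_pG_pZ_p^\top).\tag{A2}
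$$

For two contexts $\mu,\mu'$ of one task,

$$
v^\mu\cdot v^{\mu'}/d\to1+\gamma\delta_{\mu\mu'}\quad\text{in }L^2.\tag{A3}
$$

This is immediate at infinite context. At finite context, condition on $w$, the labels and the components of the inputs along $w$. The component of $v$ along $w$ is $|w|$ plus a variable with bounded moments. The perpendicular component is Gaussian, independently across contexts, with variance $(d/\ell^2)\sum_my_m^2$ per coordinate. This variance tends to $\gamma$ in every moment, which proves (A3).

The block $Z_p$ is independent of $G_p$. It has the invariance required in Lemma A1: rotate $w_p$ and all its demonstration inputs by $U$, and its queries by $O$. Lemmas A1 and A2 give

$$
\mathbb E\|Z_pG_pZ_p^\top-\rho_dZ_pZ_p^\top\|_F^2=O(1).
$$

The entries of $Z_pZ_p^\top$ are $(v^\mu\cdot v^{\mu'}/d)(x^\mu\cdot x^{\mu'})$, and $\mathbb E\|X_pX_p^\top\|_F^2=O(d)$. So (A3) gives

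$$
\mathbb E\|Z_pZ_p^\top-X_pX_p^\top-\gamma I\|_F^2=o(d).
$$

For positive semidefinite matrices of size at most $Ld$,

$$
|\operatorname{Tr}\phi(M)-\operatorname{Tr}\phi(M')|\le h^{-1}\sqrt{Ld}\,\|M-M'\|_F .
$$

We may thus replace the argument of $\phi$ in (A2) by $\rho_d(X_pX_p^\top+\gamma)$, at a total cost $o_{\mathbb P}(1)$. The limit (3.1) holds in $L^1$, uniformly in $t\le L$, with the supremum over $z\ge h$ inside the expectation. This is because the functions $z/(x+z)$ are uniformly bounded and Lipschitz. Hence $\rho_d=F(h/\rho_d)+o_{\mathbb P}(1)$, and $\rho_d\to\rho$.

*General loads.* Delete the tasks with load above $L$, where $L$ is not an atom of $\nu$. By the rank inequality this changes $\rho_d$ by at most $\nu_d((L,\infty))$ at infinite context, and by at most $\int_{t>L}t\,d\nu_d$ at finite context. By (A1), it changes $F$ by at most the corresponding quantity for $\nu$. Under our hypotheses these bounds vanish as $d\to\infty$ and then $L\to\infty$. Thus $\rho_d\to\rho$ in general. Since $\rho_d$ is concave in $h$, its derivative converges as well.

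*Test error.* At infinite context $y=T\theta_*+\sigma\epsilon$, where $\theta_*=\sqrt d\,\mathrm{vec}\,I$. With $G=hR^{-1}$,

$$
\mathcal E-\sigma^2=d^{-2}\,|{-G\theta_*}+\sigma R^{-1}T^\top\epsilon|^2.
$$

The matrix $R^{-1}T^\top$ has bounded norm and rank at most $d^2$. The noise term is therefore $\sigma^2\chi_d+o_{\mathbb P}(1)$, and the cross term is $o_{\mathbb P}(1)$.

By rotation invariance of the queries, we may replace $\theta_*$ in the remaining term by $\sqrt d\,\mathrm{vec}\,O$, with $O$ Haar in $SO(d)$. This vector is isotropic, and $O\mapsto|G\,\mathrm{vec}\,O|^2/d$ is $2d^{-1/2}$-Lipschitz. The Poincaré constant of $SO(d)$ is $O(1/d)$ [17], so

$$
d^{-2}|G\theta_*|^2=d^{-2}\operatorname{Tr}G^2+O_{\mathbb P}(1/d).\tag{A4}
$$

Finally, $d^{-2}\operatorname{Tr}G^2=\rho_d-h\chi_d$. ∎

The proof of (A4) also applies when $G$ is the projector onto $\ker T$.

## Appendix B: Transversality of the task subspaces

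We use two classical facts.

- *Gaussian singular values* [18]. For $j\le m$, the singular values of an $m\times j$ matrix with independent $\mathcal N(0,1/m)$ entries lie within $\sqrt{j/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$.
- *Gordon's inequality* [19]. Let $\mathcal X(c,V)$ and $\mathcal Y(c,V)$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb E\mathcal X(c,V)\mathcal X(c',V')\ge\mathbb E\mathcal Y(c,V)\mathcal Y(c',V')$, with equality when $c=c'$. Then $\min_c\max_V\mathcal X$ stochastically dominates $\min_c\max_V\mathcal Y$.

The blockwise use of Gordon's inequality below is as in [20]. The reweighting in Step 3 is a regularized form of Forster's [21], and the split into spread and nearly sparse vectors follows [22].

**Lemma B1.** *Fix $\bar\kappa\ge1$ and $0<\delta<1$. Let $k,m\le\bar\kappa d$, and let $a_1,\dots,a_k\sim\mathcal N(0,I_m/m)$. Let $E_p\subset\mathbb R^d$ be Haar subspaces of dimensions $r_p$, all these objects being independent. Suppose that*

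$$
\sum_pr_p\le(m-\delta d)\,d .
$$

*Then there is $c_0=c_0(\bar\kappa,\delta)>0$ such that, w.h.p. and uniformly in the dimensions,*

$$
\Bigl|\sum_pa_p\otimes u_p\Bigr|^2\ge c_0\sum_p|u_p|^2\qquad\text{for all }u_p\in E_p.\tag{B1}
$$

*Proof.* Let $A$ have columns $a_p$. Since $m\ge\delta d$, we have $\|A\|\le C$ w.h.p.

*Step 1: reduction to intermediate dimensions.* Enlarging the subspaces strengthens the claim. Put $\vartheta=\delta/(4\bar\kappa)$. Enlarge at random those with $r_p<\vartheta d$ to dimension $\lceil\vartheta d\rceil$. Replace those with $r_p>(1-\vartheta)d$ by $\mathbb R^d$, and call these full. The hypothesis still holds with $\delta/2$.

There are at most $m-\delta d/2$ full subspaces. The corresponding columns of $A$ therefore have least singular value bounded below w.h.p. Project the first tensor factor onto the orthogonal complement of those columns. The other $a_p$ remain independent Gaussians, and they satisfy the hypothesis in the smaller space, up to a bounded rescaling.

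If (B1) holds for the projected system, its left side controls the $u_p$ of the non-full subspaces. The two singular value bounds then control the remaining $u_p$. After renaming $\delta$, we may thus assume that

$$
t_p:=r_p/d\in[\vartheta,1-\vartheta]\quad\text{for all }p.
$$

*Step 2: Gaussian comparison.* Realize $E_p$ as the row space of an $r_p\times d$ matrix $X_p$ with independent $\mathcal N(0,1/d)$ entries, and write $u_p=X_p^\top c_p$. W.h.p. all $\|X_p\|\le3$. It suffices to find a positive lower bound for

$$
\min_{|c|=1}\ \max_{\|V\|_F\le1}\ \sum_pc_p^\top X_pVa_p,\qquad V\in\mathbb R^{d\times m}.\tag{B2}
$$

Condition on $A$ and put $\beta_p=Va_p$. Take $g_p\in\mathbb R^d$, $g_p'\in\mathbb R^{r_p}$ and $g_p''\in\mathbb R$ with independent $\mathcal N(0,1/d)$ entries. Define

$$
\mathcal X=\sum_p\bigl(c_p^\top X_p\beta_p+g_p''|c_p||\beta_p|\bigr),\qquad
\mathcal Y=\sum_p\bigl(|c_p|\,g_p\cdot\beta_p+|\beta_p|\,g_p'\cdot c_p\bigr).
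$$

At the indices $(c,V)$ and $(\tilde c,\tilde V)$, the covariance of $\mathcal X$ exceeds that of $\mathcal Y$ by

$$
\frac1d\sum_p\bigl(|c_p||\tilde c_p|-c_p\cdot\tilde c_p\bigr)\bigl(|\beta_p||\tilde\beta_p|-\beta_p\cdot\tilde\beta_p\bigr).
$$

This is nonnegative and vanishes for $c=\tilde c$, so Gordon's inequality applies. The extra term in $\mathcal X$ is at most $\|A\|\max_p|g_p''|=o_{\mathbb P}(1)$ in absolute value. With $b_p=|c_p|$,

$$
\mathcal Y\ge\Phi(b,V):=\sum_pb_p\bigl(g_p\cdot Va_p-|g_p'||Va_p|\bigr).
$$

It remains to find, for every nonnegative unit vector $b$, a matrix $V$ for which $\Phi(b,V)/\|V\|_F$ is bounded below. W.h.p., uniformly in $p$, we have $|g_p|=1+o(1)$ and $|g_p'|=\sqrt{t_p}+o(1)$. We distinguish two cases using a small constant $\iota>0$, fixed in Step 4.

*Step 3: spread vectors.* Suppose that $\sum_pb_p\ge\iota\sqrt d$. Put

$$
l_p=t_p+\min\Bigl(\frac\vartheta2,\frac\delta{2\bar\kappa}\Bigr),\qquad W_p=\frac{l_p}{1-l_p},\qquad \zeta=1-\frac1m\sum_pl_p .
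$$

The $W_p$ and $\zeta$ are bounded above and away from zero. With $W=\operatorname{diag}(W_p)$, let

$$
M=\zeta I+AWA^\top,\qquad L=W^{1/2}A^\top M^{-1}AW^{1/2},\qquad q=m^{-1}\operatorname{Tr}M^{-1}.
$$

Then $0\preceq L\preceq I$. The Sherman–Morrison formula and concentration of Gaussian quadratic forms give, w.h.p. and uniformly in $p$,

$$
L_{pp}=\frac{W_pq}{1+W_pq}+o(1).
$$

Taking the trace of $MM^{-1}$ yields

$$
\zeta q+\frac1m\sum_p\frac{W_pq}{1+W_pq}=1+o(1).
$$

The left side equals $1$ at $q=1$ and has slope at least $\zeta$. Hence $q=1+o(1)$ and $L_{pp}=l_p+o(1)$.

Let $\mathsf G$ have columns $g_p$, and choose $V=\mathsf GW^{1/2}A^\top M^{-1}$. Then $\|V\|_F\le C\sqrt d$ and $Va_p=W_p^{-1/2}\mathsf GLe_p$. Since $\mathsf G$ is independent of $L$, w.h.p. and uniformly in $p$,

$$
g_p\cdot\mathsf GLe_p=l_p+o(1),\qquad |\mathsf GLe_p|^2=(L^2)_{pp}+o(1)\le l_p+o(1).
$$

Each bracket in $\Phi$ is thus at least $W_p^{-1/2}(l_p-\sqrt{t_pl_p})-o(1)$, which exceeds a constant $c_1>0$. Therefore $\Phi(b,V)/\|V\|_F\ge c_1\iota/C$.

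*Step 4: nearly sparse vectors.* Suppose that $\sum_pb_p<\iota\sqrt d$. Let $S$ index the $\lceil\iota d\rceil$ largest coordinates of $b$, or all coordinates if there are fewer. Then $|b_{S^c}|^2\le\iota$.

For small $\iota$, a union bound shows that w.h.p. every set of at most $\lceil\iota d\rceil$ columns of $A$ has least singular value at least $1/2$. Choose $V=\mathsf G_S\operatorname{diag}(b_S)A_S^+$. Then $\|V\|_F\le4$, and $Va_p=b_pg_p$ for $p\in S$. Since $1-\sqrt{t_p}\ge\vartheta/2$,

$$
\Phi(b,V)\ge\frac\vartheta4(1-\iota)-3|b_{S^c}|\,\|VA\|_F\ge\frac\vartheta4(1-\iota)-12\|A\|\sqrt\iota .
$$

This is at least $\vartheta/8$ for a sufficiently small fixed $\iota$. Steps 3 and 4 together bound (B2) below. ∎

**Lemma B2.** *In the setting of Lemma B1 take $m=d$, and suppose instead that $\sum_pr_p\ge(1+\delta)d^2$. Let $P_p$ be the projector onto $E_p$. Then w.h.p.*

$$
\sum_p|P_pVa_p|^2\ge c\|V\|_F^2\qquad\text{for all }V\in\mathbb R^{d\times d}.
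$$

*Proof.* Necessarily $k\ge(1+\delta)d$. The kernel of $A$ is a Haar subspace of dimension $k-d$. Realize it as the row space of a $(k-d)\times k$ Gaussian matrix $\tilde A$, independent of the $E_p$, with columns $\tilde a_p$ normalized as in Lemma B1. That lemma applies to $(\tilde a_p,E_p^\perp)$, because

$$
\sum_p(d-r_p)\le(k-d-\delta d)\,d .
$$

For $\beta_p=Va_p$ we have $\sum_p\tilde a_p\otimes\beta_p=0$. Therefore

$$
c_0\sum_p|(I-P_p)\beta_p|^2\le\Bigl|\sum_p\tilde a_p\otimes P_p\beta_p\Bigr|^2\le\|\tilde A\|^2\sum_p|P_p\beta_p|^2 .
$$

W.h.p. $\|\tilde A\|\le C$ and $\sum_p|\beta_p|^2=\|VA\|_F^2\ge c\|V\|_F^2$. The claim follows. ∎

## Appendix C: Proof of the decoupling theorem

Omit tasks with $n_p=0$, and put $a_p=w_p/\sqrt d$. Let the rows of $O_p$ be a uniformly random orthonormal basis of the row space of $X_p$, and write $X_p=B_pO_p$. The $n_p\times r_p$ matrix $B_p$ has full column rank. By rotation invariance it is independent of $O_p$, and its law is unchanged by right multiplication with an orthogonal matrix.

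We now have $T=BT_0$, where $B=\bigoplus_pB_p$ and $T_0$ has blocks $Z_p=a_p^\top\otimes O_p$. Let $K=T_0T_0^\top$. By Lemma B1, the event $\Omega=\{K\succeq c_0I\}$ holds w.h.p. It depends only on $T_0$. On $\Omega$, the kernel of $T$ has dimension $\bar\rho d^2$, and

$$
(TT^\top)^+=(B^+)^\top K^{-1}B^+,\qquad H:=K^{-1}-\bar\rho^{-1}I,\qquad \|H\|\le C.\tag{C1}
$$

Set $H=0$ outside $\Omega$. The small singular values are all contained in $B$, which is independent of $H$.

*Diagonal blocks of $H$.* Let $\Pi_p$ be the projector onto the kernel of the blocks other than $p$. On $\Omega$, the Schur complement formula gives

$$
(K^{-1})_{pp}=(Z_p\Pi_pZ_p^\top)^{-1},\qquad d^{-2}\operatorname{Tr}\Pi_p=\bar\rho+r_p/d^2 .
$$

Almost surely, $\Pi_p$ is determined by the first $r_q$ rows of each other task $q$. Lemma A2 therefore gives $\mathbb E\|N(\Pi_p)\|_F^2\le1$. Apply Lemma A1, using $Z_pZ_p^\top=|a_p|^2I$ and $\mathbb E(|a_p|^2-1)^2=2/d$. The result is

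$$
\mathbb E\,1_\Omega\|Z_p\Pi_pZ_p^\top-\bar\rho I\|_F^2\le Cr_p/d .
$$

On $\Omega$ both matrices in this difference have bounded inverses. Together with (C1), this gives

$$
\mathbb E\|H_{pp}\|_F^2\le Cr_p/d,\qquad \sum_q\|H_{pq}\|_F^2\le Cr_p.\tag{C2}
$$

*The error.* Let $\Pi$ be the projector onto $\ker T$. The two terms in

$$
\theta-\theta_*=-\Pi\theta_*+\sigma T^+\epsilon
$$

are orthogonal. By (A4), the first contributes $\bar\rho+O_{\mathbb P}(1/d)$ to $\mathcal E$. For the second, put $b_p=B_p^+\epsilon_p$, so that $|b_p|=|X_p^+\epsilon_p|$. On $\Omega$,

$$
d^{-2}|T^+\epsilon|^2=Y/\bar\rho+d^{-2}b^\top Hb .
$$

The $b_p$ are independent, rotation invariant, and independent of $H$. Condition on their lengths. By (C2),

$$
\mathbb E\sum_p|b_p^\top H_{pp}b_p|\le\sum_p|b_p|^2\Bigl(\frac{\mathbb E\|H_{pp}\|_F^2}{r_p}\Bigr)^{1/2}\le Cd^{3/2}Y .
$$

The off-diagonal terms for different unordered pairs are orthogonal in $L^2$. Using $2xy\le x^2+y^2$ and (C2),

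$$
\mathbb E\Bigl(\sum_{p\ne q}b_p^\top H_{pq}b_q\Bigr)^2=2\sum_{p\ne q}\frac{|b_p|^2|b_q|^2}{r_pr_q}\,\mathbb E\|H_{pq}\|_F^2\le C\sum_p\frac{|b_p|^4}{r_p}.
$$

Tasks with $r_p\ge d/2$ contribute at most $2d^3Y^2$ to the last sum. For each other task, (5.1) gives the unconditional bound $\mathbb E|b_p|^4\le Cr_p^2$. Those tasks contribute $O_{\mathbb P}(d^2)$ in total. Hence

$$
d^{-2}b^\top Hb=O_{\mathbb P}(d^{-1/2}Y+d^{-1}),
$$

which proves (5.2). ∎

## Appendix D: Derivation of the ridgeless learning curve

### 1. Above the threshold

Let $\tau_e>1$. Keep only the first $\min(n_p,\lfloor(1-\vartheta)d\rfloor)$ contexts of each task. For small fixed $\vartheta$ and $\delta$, at least $(1+\delta)d^2$ contexts remain w.h.p. The truncated query matrices all have least singular value at least $c$ w.h.p. Lemma B2 then gives $T^\top T\succeq cI$, since restoring rows only increases $T^\top T$.

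There is thus no bias, and concentration of the noise gives

$$
\mathcal E=\sigma^2+\sigma^2d^{-2}\operatorname{Tr}(T^\top T)^{-1}+o_{\mathbb P}(1).
$$

The normalized trace differs from $\rho_d(h)/h$ by at most $h/c^2$. By Theorem 1, $\rho_d(h)/h\to1/\omega$, and $\omega\to\omega_0$ as $h\to0$. This proves Theorem 4(a).

### 2. Statistics of the critical tasks

Let $m_p=n\pi_p=dsf(p/d)(1+O(d^{-2}))$. By Bernstein's inequality, w.h.p.

$$
|n_p-m_p|\le\sqrt{m_p+d}\,\log d\quad\text{for all }p.\tag{D1}
$$

In particular $\bar\rho=\rho_0+O(d^{-1/2}\log d)$. By Theorem 3, part (c) follows once we show that, for $s\in\mathcal G$,

$$
Y-2\eta\log d\longrightarrow c_\nu+\mathcal L_\eta\quad\text{in distribution}.\tag{D2}
$$

Put $\Delta=d^{2/3}$ and $j_p=n_p-d$. Fix $J\ge4$, and divide the tasks into three groups.

*Far tasks, $|j_p|>\Delta$.* Given the counts, each of their terms in (5.1) has mean $(r_p/d)/(|j_p|-1)$ and variance $O(\Delta^{-3})$. Their sum is thus within $o_{\mathbb P}(1)$ of its conditional mean.

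In that mean, replace $n_p$ by $dsf(p/d)$ and drop the $-1$. By (D1), the denominators change by a relative amount $O(d^{-1/6}\log d)$, and the numerators by an absolute amount $O(d^{-1/2}\log d)$. The reciprocals of the denominators sum to $O(\log d)$, so these changes cost $o(1)$. Only $O(\sqrt d\log d)$ tasks cross the cutoff, and each contributes $O(1/\Delta)$.

What remains is a Riemann sum of mesh $1/d$ for a piecewise monotone function bounded by $d/\Delta$. The far tasks therefore contribute

$$
\int_{|t-1|>\Delta/d}\frac{\min(t,1)}{|t-1|}\,d\nu+o_{\mathbb P}(1)=c_\nu+2\eta\log\frac d\Delta+o_{\mathbb P}(1).\tag{D3}
$$

Under the hypothesis of part (b), the same calculation applies with $\eta=0$, and w.h.p. every task is far. This proves (b).

*Poisson approximation.* Return to $s\in\mathcal G$. By (D1), w.h.p. every task that is not far belongs to the deterministic set

$$
\mathcal C=\{p:|m_p-d|\le2\Delta\}.
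$$

Its total probability is $\pi(\mathcal C)=O(d^{-1/3})$. The total variation distance between a binomial law with success probability $q$ and the Poisson law of the same mean is at most $q$ [23]. Apply this to the total count in $\mathcal C$, and then distribute that total multinomially. We may therefore take the counts in $\mathcal C$ to be independent Poisson variables of means $m_p$.

For $|j|\le\Delta$, the expected number of these tasks with $j_p=j$ is

$$
\Lambda_j=\sum_{p\in\mathcal C}\frac{e^{-m_p}m_p^{d+j}}{(d+j)!}.
$$

As a function of $m_p$, the summand is a Gamma probability density. It is unimodal, has height $O(d^{-1/2})$, and has mass $O(e^{-cd^{1/3}})$ outside $[d-2\Delta,d+2\Delta]$. Consecutive values of $m_p$ in that interval have spacing $\eta^{-1}+O(d^{-1/3})$. Hence, uniformly for $|j|\le\Delta$,

$$
\Lambda_j=\eta+O(d^{-1/3}).\tag{D4}
$$

*Intermediate tasks, $J<|j_p|\le\Delta$.* Their contribution is a sum of independent variables indexed by $\mathcal C$. By (D4), its mean is

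$$
\sum_{J<|j|\le\Delta}\Lambda_j\frac{\min(1,1+j/d)}{|j|-1}=2\eta\log\frac\Delta J+O(1/J)+o(1).\tag{D5}
$$

Its variance is at most $C\sum_{|j|>J}j^{-2}=O(1/J)$.

*Near tasks, $|j_p|\le J$.* Each task is near with probability $O(d^{-1/2})$. By (D4) and the Poisson limit theorem, the numbers of tasks with $j_p=j$ converge jointly to the independent variables $N_j$. Also $Q_{r_p}/d\to1$ for these tasks. Their contribution thus converges in distribution to the double sum in (5.3).

Add this contribution to (D3) and (D5), let $d\to\infty$, and then let $J\to\infty$. This proves (D2) and part (c).

### 3. The slowest modes

Let $D=\bigoplus_p(X_pX_p^\top)^+$. By (C1), on $\Omega$,

$$
(TT^\top)^+-D/\bar\rho=(B^+)^\top HB^+ .
$$

Put $S_p=(B_p^\top B_p)^{-1}$. Conditionally on the counts and on their spectra, these matrices are independent and invariant under orthogonal conjugation. The squared Frobenius norm of the right side is

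$$
\sum_{p,q}\operatorname{Tr}(S_pH_{pq}S_qH_{qp}).
$$

For $p\ne q$, use $\mathbb ES_p=(\operatorname{Tr}S_p/r_p)I$. For $p=q$, bound the term by $\operatorname{Tr}(S_p^2H_{pp}^2)$. By (C2), the conditional expectation of the sum is at most

$$
C\sum_p(\operatorname{Tr}S_p)^2/r_p.\tag{D6}
$$

Given the queries, $d^2Y=\epsilon^\top D\epsilon$ exceeds $\frac12\operatorname{Tr}D$ with probability at least $1/12$, by the Paley–Zygmund inequality. So (D2) implies

$$
\sum_p\operatorname{Tr}S_p=\operatorname{Tr}D=O_{\mathbb P}(d^2\log d).
$$

Tasks with $r_p\ge d/2$ thus contribute $O_{\mathbb P}(d^3\log^2d)$ to (D6). The others have $\|S_p\|\le C$ w.h.p., and contribute $O(d^2)$. Therefore

$$
\|(TT^\top)^+-D/\bar\rho\|_F=O_{\mathbb P}(d^{3/2}\log d).\tag{D7}
$$

For fixed $n_p-d$, the least nonzero eigenvalue of $d^2X_p^\top X_p$ converges in distribution [24], and in particular is tight. The number of tasks with $|j_p|\le J$ converges to a Poisson variable of mean $(2J+1)\eta$. Taking $J$ large shows that $d^2$ divided by the $j$th largest eigenvalue of $D$ is tight for each fixed $j$. Weyl's inequality and (D7) now give part (d). ∎
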